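\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf 1}
\newcommand{\pf}[1]{\medskip\noindent\textit{#1.}\ }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{\Large Transitive Simultaneous Rank Tests Based on Pairwise Ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multiple comparisons by pairwise ranking control the familywise error rate in the strong sense, but their conclusions can be intransitive and even circular. We determine the cost of removing this defect. Consider one-way layouts, and procedures in which each directional conclusion is possible and depends only on the ranking of the two samples concerned. With three or more groups, transitivity forces a veto by one order statistic from each sample. With four or more, a display of the conclusions by intervals or underlining forces each test to compare just two order statistics. We construct a superadditive rank statistic that gives a transitive, distribution-free procedure with strong error control in finite samples. For errors with finite Fisher information, and a fixed number of groups and comparisonwise level, we obtain the sharp local power envelopes of acyclic procedures, of transitive procedures and, in balanced designs, of displayable procedures. Under normality a display limits Pitman efficiency to $2/\pi$. Transitivity costs much less. For three equal normal samples at the 5\% level, the transitive version of the Steel--Dwass test changes a given directional conclusion with limiting probability below $10^{-4}$, uniformly in the treatment effects. Under standard design conditions the construction extends to the analysis of covariance, with exact transitivity and asymptotic error control.
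\end{abstract}

\noindent\textbf{Key Words}: Aligned ranks; Familywise error rate; Multiple comparisons; Power envelope; Transitivity.

\section{Introduction}

Treatments can be compared by ranking all observations together, as in Dunn \cite{dunn}, or by ranking each pair of samples separately, as in Steel \cite{steel}, Dwass \cite{dwass} and Critchlow and Fligner \cite{cf}. Under separate rankings a third treatment cannot affect the comparison of two others, and this yields strong control of the familywise error rate (FWER); see Hochberg and Tamhane \cite{ht}. For this reason Mansouri and Zhang \cite{mz} chose pairwise ranking as the basis of their tests for the analysis of covariance.

Overall ranking keeps one advantage: it places the treatments on a single scale. Pairwise ranking does not. Suppose that three samples of size 8, arranged in increasing order, show one observation from group 1, seven from group 3, eight from group 2, seven from group 1 and one from group 3. The standardized Wilcoxon statistics for the pairs $(1,2)$, $(2,3)$ and $(1,3)$ are $2.52$, $2.52$ and $1.79$. With the usual 5\% critical value $2.344$, treatment 1 beats 2 and 2 beats 3, but 1 does not beat 3. If the three samples have 100 observations near each point of $\{2,4,9\}$, $\{1,6,8\}$ and $\{3,5,7\}$, respectively, the same test declares that 1 beats 2, 2 beats 3 and 3 beats 1.

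The difficulty has a long history. Lehmann \cite{lehmann} noted that pairwise rank estimates are incompatible, and reconciled them by averaging over the other samples. Brown and Hettmansperger \cite{bh} and Thangavelu and Brunner \cite{tb} studied circularity of Wilcoxon comparisons. Fey and Clarke \cite{fc} derived impossibility results for rank-based comparisons from a generalization of Arrow's theorem. Lumley and Gillen \cite{lg} showed that, under regularity conditions, a test that orders populations transitively compares a real-valued summary of them. In social choice, Gevers \cite{gevers} and Roberts \cite{roberts} showed that complete anonymous Paretian orderings invariant under increasing transformations are dictated by one order statistic. These results suggest that a transitive rank test must be something like the median test, which is inefficient for normal data. However, a significance test leaves many pairs undecided, and these results do not determine the power that remains available.

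We determine that power. A sample quantile must have a veto over the conclusions of a transitive procedure, but it need not dictate them. We construct a procedure that is transitive for every data set and whose local power is the largest that such a veto allows. For normal errors the loss is positive but very small. If the conclusions must also admit the customary display by underlining, only quantile tests remain. This division has a counterpart in voting theory, where weak coherence requirements produce a veto \cite{ms} and interval orders restore a dictator \cite{bp}.

In section 2 we formulate the problem, give the finite-sample structure theorem and define the new tests. Section 3 contains the power envelopes. It also shows that linear rank tests other than quantile tests fail to be even approximately transitive. In section 4 we treat covariates and compare the new procedure with the Steel--Dwass test. Section 5 summarizes the results and their limits. All proofs are in the appendix.

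\section{Problem Formulation and Transitive Tests}

Consider the model
\begin{equation}\label{model}
Y_{ir}=\mu_i+x_{ir}^{\top}\beta+\varepsilon_{ir},\qquad i=1,\dots,g;\quad r=1,\dots,n_i,
\end{equation}
where the errors are independent with a continuous cdf $F$. Until section 4 there are no covariates, and a data set means one without ties. Write $Y_{i(k)}$ for the order statistics of sample $i$ and $\hat G_i$ for its empirical cdf. Put $N=\sum n_i$ and $\nu_{ij}=(1/n_i+1/n_j)^{1/2}$.

The \emph{pattern} of two samples is the sequence of group labels of their pooled observations in increasing order. A \emph{pairwise ranking procedure} specifies, for each ordered pair $i\ne j$, a nonempty set $\mathcal R_{ij}$ of patterns, with $\mathcal R_{ij}\cap\mathcal R_{ji}=\emptyset$. It declares $i\succ j$ when the pattern of samples $i$ and $j$ lies in $\mathcal R_{ij}$. The sets are otherwise arbitrary and may differ from pair to pair. We speak of a \emph{common rule} when all $n_i$ equal $n$ and the same two-sample test is used for all pairs. A procedure is called
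\begin{itemize}
\item \emph{acyclic} if no data set gives $i_1\succ i_2\succ\dots\succ i_m\succ i_1$;
\item \emph{transitive} if, for every data set, $i\succ j$ and $j\succ k$ imply $i\succ k$;
\item \emph{displayable} if, for every data set, there are closed intervals $I_1,\dots,I_g$ such that $i\succ j$ exactly when $I_i$ lies wholly to the right of $I_j$.
\end{itemize}
Each property implies the preceding one. The intervals may depend on all the data. Underlining an ordered list of treatments is a special case: number the maximal lines from left to right, and let $I_i$ span the numbers of the lines under treatment $i$.

\subsection{Structure of Coherent Procedures}

\begin{theorem}\label{structure}
Let the sample sizes be arbitrary.

(a) If $g\ge3$ and a pairwise ranking procedure is transitive, there are indices $k_1,\dots,k_g$ and a sign $\sigma$, not depending on the data, such that
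\[
i\succ j\quad\Longrightarrow\quad \sigma\,(Y_{i(k_i)}-Y_{j(k_j)})>0 .
\]

(b) If $g\ge4$, a pairwise ranking procedure is displayable if and only if there are fixed indices $k_i^-\le k_i^+$ such that
\[
i\succ j\quad\Longleftrightarrow\quad Y_{i(k_i^-)}>Y_{j(k_j^+)},
\]
or the procedure is a rule of this form applied to $-Y$.
\end{theorem}

The veto in (a) is necessary but not sufficient. In the first example of section 1 the sample medians agree with both significant comparisons, and transitivity still fails.

\subsection{A Superadditive Rank Statistic}

Since $\nu_{ik}\le\nu_{ij}+\nu_{jk}$, we seek a rank statistic that satisfies the reverse triangle inequality. Fix $\tau\in(0,1)$, a bandwidth $0<h<\min(\tau,1-\tau)$, a constant $K>0$, and a bounded, nondecreasing, nonconstant score function $\phi$ on $(0,1)$. The Wilcoxon version has $\tau=1/2$ and $\phi(u)=\sqrt{12}\,(u-1/2)$. For empirical cdf's $G$ and $H$ define, with $\inf\emptyset=\infty$,
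\begin{align*}
d^{GH}(u)&=\inf\{H(y):G(y)\ge u\}-u, && u\in\mathbb R,\\
e^{GH}_s(u)&=\min\Big\{s,\ \inf_{|v-u|\le h-s}d^{GH}(v)\Big\}, && 0<s\le h,\\
M(G,H)&=\inf\{H(y-)-G(y):\ G(y)\ge\tau-h,\ H(y-)<\tau+h\}.
\end{align*}
The integral $\int_0^1d^{GH}(u)\,du$ is the centered Mann--Whitney proportion. The function $e_s^{GH}$ is a lower envelope of $d^{GH}$, and $M$ measures the lead of the first sample near the $\tau$-th quantile. With $s=KM(G,H)$, put
\begin{equation}\label{D}
D(G,H)=\begin{cases}
+\infty, & s>h,\\
\int_0^1e_s^{GH}\,d\phi, & 0<s\le h\ \text{ and }\ \sup(G-H)\le s,\\
-\infty, &\text{otherwise.}
\end{cases}
\end{equation}
For a critical value $0\le c<\infty$, the proposed procedure declares
\begin{equation}\label{test}
i\succ j\quad\text{if}\quad T_{ij}=D(\hat G_i,\hat G_j)/\nu_{ij}>c .
\end{equation}
The window in $e_s$ narrows as the lead grows. This pays for the displacement of ranks that occurs when two comparisons are chained. For widely separated samples the procedure simply compares quantiles.

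\begin{theorem}\label{exact}
For all sample sizes the following hold.

(a) If $D(G,H)$ and $D(H,J)$ exceed $-\infty$, then
\[
D(G,J)\ge D(G,H)+D(H,J),
\]
whether or not there are ties. The procedure \eqref{test} is a transitive pairwise ranking procedure, and $T_{ij}$ is nondecreasing in the observations of sample $i$.

(b) Let $\alpha(c)$ be the probability that $\max_{i\ne j}T_{ij}>c$ for independent uniform observations. For independent samples from arbitrary continuous cdf's $F_1,\dots,F_g$,
\[
P(i\succ j\text{ for some pair with }F_i\ge F_j\text{ everywhere})\le\alpha(c).
\]
Equality holds when the cdf's are all equal.

(c) In the location model, let $L_{ij}$ be the supremum of those $\delta$ for which $T_{ij}>c$ after $\delta$ is subtracted from sample $i$, and let $L_{ii}=0$. The bounds $\mu_i-\mu_j\ge L_{ij}$ hold simultaneously with probability at least $1-\alpha(c)$, and $L_{ik}\ge L_{ij}+L_{jk}$ for all $i,j,k$. Hence the bounds are always compatible, and each is attained by a vector satisfying all of them.
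\end{theorem}

Part (b) gives strong control of the FWER, including directional errors. The number $\alpha(c)$ can be found by enumeration or simulation. As with any rank test, small samples restrict the attainable levels.

\section{Asymptotic Power of the Tests}

Let $g$ be fixed and $n_i/N\to\lambda_i>0$. Assume that $F$ has an absolutely continuous density $f$ with $I=\int (f'/f)^2dF<\infty$. The tuning constants are taken to satisfy
\begin{equation}\label{tuning}
h\to0,\qquad K\to\infty,\qquad K/(h\sqrt N)\to0 .
\end{equation}
Define the standardized efficient score and the standardized quantile scores by
\[
\psi(v)=-\frac{f'(F^{-1}(v))}{\sqrt I\,f(F^{-1}(v))},\qquad
w_u(v)=\frac{u-\one\{v\le u\}}{\sqrt{u(1-u)}},
\]
and, with the inner product of $L^2(0,1)$, let
\begin{equation}\label{rho}
\rho=\max_{0<u<1}\langle\psi,w_u\rangle=\max_{0<u<1}\frac{f(F^{-1}(u))}{\sqrt{I\,u(1-u)}} .
\end{equation}
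The maximum exists because $w_u$ is continuous in $u$ and tends weakly to zero at both ends. We have $0<\rho\le1$. Equality holds exactly when $\psi=w_u$ for some $u$, that is, when $f$ is a possibly asymmetric double exponential density. For the logistic law $\rho^2=3/4$, and for the normal law $\rho^2=2/\pi$.

Fix $a\in(0,1/2)$. A sequence of procedures has \emph{comparisonwise level} $a$ if $\limsup P(i\succ j)\le a$ when $\mu_i=\mu_j$, for every ordered pair. For a given pair and $\theta>0$, let $\Pi_N(\theta)$ be the smaller of the probabilities of declaring the correct direction under the two alternatives
\[
\mu_i-\mu_j=\pm\,\theta\,\nu_{ij}/\sqrt I .
\]
For a common rule the two probabilities are equal. Let $(Z,V)$ be standard bivariate normal with correlation $\rho$. Put $z_a=\Phi^{-1}(1-a)$, define $c_a$ by $P(Z>c_a,V>0)=a$, and set
\begin{align*}
\pi_A(\theta)&=\Phi(\theta-z_a),\\
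\pi_T(\theta)&=P(Z+\theta>c_a,\ V+\rho\theta>0),\\
\pi_D(\theta)&=\Phi(\rho\theta-z_a).
\end{align*}

\begin{theorem}\label{envelope}
Under the assumptions of this section, pairwise ranking procedures of comparisonwise level $a$ satisfy
\[
\limsup_{N\to\infty}\Pi_N(\theta)\le
\begin{cases}
\pi_A(\theta)&\text{always},\\
\pi_T(\theta)&\text{if they are transitive and }g\ge3,\\
\pi_D(\theta)&\text{if they are displayable and }g\ge4 .
\end{cases}
\]
The first bound is attained by acyclic procedures and the second by transitive procedures. The third is attained by displayable procedures when the sample sizes are equal. In each case one sequence of procedures, chosen for $f$, attains the bound for all pairs and all $\theta>0$. If $\rho<1$, then $\pi_D<\pi_T<\pi_A$ and
\begin{equation}\label{gap}
\pi_A(\theta)-\pi_T(\theta)\le\Phi\big(-\rho z_a/\sqrt{1-\rho^2}\big).
\end{equation}
\end{theorem}

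The function $\pi_A$ is the parametric power envelope, so the exclusion of cycles alone costs nothing locally. The third bound corresponds to Pitman efficiency $\rho^2$. When $f$ is log-concave, the second bound is attained by \eqref{test}, with $\tau$ a maximizer in \eqref{rho} and with slowly relaxed truncations of $\psi$ as scores.

With many groups, acyclicity alone forces the veto. The change occurs when $g$ is of order $\sqrt n$.

\begin{theorem}\label{many}
For every acyclic common rule there are an index $k$ and a sign $\sigma$ such that, when $\mu_1=\mu_2$,
\[
P\big(1\succ2,\ \sigma(Y_{1(k)}-Y_{2(k)})<0\big)\le 2\pi\sqrt n/g .
\]
Let $n\to\infty$, with $I<\infty$ and $a$ fixed, and let $g$ depend on $n$. The sharp power envelope of acyclic common rules is $\pi_A$ if $g/\sqrt n\to0$, and it is $\pi_T$ if $g/\sqrt n\to\infty$.
\end{theorem}

One might hope to recover full efficiency by allowing transitivity to fail with a small probability. This is not possible if the probability must be small for all distributions. Put $U_{ir}=F(\varepsilon_{ir})$ and, for the pair under consideration,
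\[
Z_N(\phi)=\nu_{ij}^{-1}\Big\{\frac1{n_i}\sum_r\phi(U_{ir})-\frac1{n_j}\sum_r\phi(U_{jr})\Big\}.
\]

\begin{theorem}\label{robust}
Let $\int\phi=0$ and $\int\phi^2=1$, where $\phi$ is not of the form $\pm w_u$, and let $c$ be a constant. Suppose that, for a sequence of common rules, the events $\{1\succ2\}$ and $\{Z_N(\phi)>c\}$ agree with probability tending to one when $\mu_1=\mu_2$. Then
\[
\liminf_{n\to\infty}\ \sup_{F_1,F_2,F_3}P(1\succ2,\ 2\succ3,\ 1\not\succ3)\ge\frac18,
\]
where the supremum is over continuous cdf's. If $\rho<1$, the same conclusion holds for all common rules of comparisonwise level $a$ that attain $\pi_A(\theta)$ at some $\theta>0$.
\end{theorem}

By the projection theorem for rank statistics \cite[Chapter V]{hs}, the first statement covers the Wilcoxon, normal scores and Savage tests.

\section{Analysis of Covariance and Numerical Comparisons}

We return to model \eqref{model}, with a fixed number of covariates and the assumptions made at the start of section 3. Let $\bar x_i$ be the covariate mean in group $i$, and let $S=\sum_{i,r}(x_{ir}-\bar x_i)(x_{ir}-\bar x_i)^\top$. Assume that each $\bar x_i$ converges, that $S/N$ has a positive definite limit, and that $\max\|x_{ir}\|=o(\sqrt N)$.

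Let $\hat\beta$ be an equivariant version of the Wilcoxon rank estimate of $\beta$ in the full model. Compute $\hat G_i$ from the aligned observations $Y_{ir}-x_{ir}^\top\hat\beta$, and put
\[
\tilde\nu_{ij}^2=\nu_{ij}^2+(\bar x_i-\bar x_j)^\top S^{-1}(\bar x_i-\bar x_j).
\]
Let $T_{ij}=D(\hat G_i,\hat G_j)/\tilde\nu_{ij}$, using the Wilcoxon version of $D$. We compare it with the aligned Wilcoxon statistic
\[
W_{ij}=\sqrt{12}\,\Big(\int\hat G_j\,d\hat G_i-\frac12\Big)\Big/\tilde\nu_{ij}.
\]
When the $\mu_i$ are equal, the $W_{ij}$ are asymptotically jointly normal, with the correlations of the least squares contrasts. Let $c$ be the upper $\alpha$-th quantile of the maximum of this normal vector over ordered pairs. Without covariates, $W_{ij}>c$ is the large-sample Steel--Dwass test.

\begin{theorem}\label{ancova}
Assume in addition that $f(F^{-1}(1/2))>0$, and let $\kappa=\int f^2\big/f(F^{-1}(1/2))$. The conclusions $T_{ij}>c$ are transitive for every data set, and
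\[
\limsup_{N\to\infty}\ \sup_{\mu,\beta}P(T_{ij}>c\text{ for some pair with }\mu_i\le\mu_j)\le\alpha .
\]
For each ordered pair, $\sup_{\mu,\beta}P(T_{ij}>c\ge W_{ij})\to0$ and
\begin{equation}\label{loss}
\limsup_{N\to\infty}\ \sup_{\mu,\beta}P(W_{ij}>c\ge T_{ij})\le\Phi\Big(-\frac{c}{\sqrt{1-3\kappa+3\kappa^2}}\Big).
\end{equation}
\end{theorem}

Table 1 evaluates \eqref{loss}. It includes the normal, lognormal and Cauchy errors used in the simulations of \cite{mz}. The procedure is the same in every row and does not use knowledge of $f$.

\begin{table}[ht]
\centering
\caption{Bound on the limiting probability of losing a given Steel--Dwass conclusion in a balanced one-way layout, $\alpha=0.05$.}
\medskip
\begin{tabular}{lccc}
\hline
Errors & $\kappa$ & $g=3$ ($c=2.344$) & $g=6$ ($c=2.850$)\\
\hline
Normal & $1/\sqrt2$ & $7.0\times10^{-5}$ & $1.8\times10^{-6}$\\
Logistic & $2/3$ & $2.5\times10^{-5}$ & $4.0\times10^{-7}$\\
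Cauchy, double exponential & $1/2$ & $1.4\times10^{-6}$ & $6.0\times10^{-9}$\\
Standard lognormal & $e^{1/4}/\sqrt2$ & $3.4\times10^{-3}$ & $5.0\times10^{-4}$\\
\hline
\end{tabular}
\end{table}

\section{Concluding Remarks and Summary}

Pairwise ranking can give transitive conclusions and compatible confidence bounds while remaining distribution-free and controlling the FWER in the strong sense. The exact local cost of transitivity is a veto by one sample quantile. A guaranteed display by intervals or underlining is much more costly for normal data, since it leaves only quantile tests.

The necessity results concern one-way layouts and decisions based on the pattern of two samples. They do not cover tests that draw on the other samples, such as those using the pooled scale estimate of \cite{mz}. With covariates, our error control is asymptotic. The power results are also asymptotic, and convergence under \eqref{tuning} may be slow. We have made no simulation study, and the choice of $h$ and $K$ for small samples remains open.

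\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix}

The first lemma builds cycles by moving a sample upward a few observations at a time. The idea is in the spirit of Usiskin's construction \cite{usiskin} for the voting paradox.

\begin{lemma}\label{sweep}
Consider a finite strongly connected directed graph, with loops allowed. Attach a sample size $n_v$ to each vertex and a nonempty set of patterns to each arc. For samples $x$ and $y$ at the two ends of an arc, write $x\to y$ if their pattern is in that set. At least one of the following holds.

(i) There are indices $k_v$ and a sign $\sigma$ such that, on every arc $(v,w)$, $x\to y$ implies $\sigma(x_{(k_v)}-y_{(k_w)})>0$.

(ii) There is a nonempty closed walk $\omega$ such that, for every closed walk $\omega'$ with the same base vertex, the walk $\omega\omega'$ carries a closed chain $x^0\to x^1\to\dots\to x^m=x^0$ in which $x^1,\dots,x^m$ have no ties.
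\end{lemma}

\pf{Proof}
For an arc $(v,w)$ and $1\le k\le n_v$, let $A_{vw}(k)$ be the least number of $y$'s below $x_{(k)}$ over the patterns of the arc. Put $A_{vw}(0)=0$. This function is nondecreasing.

Consider samples that do not contain zero. If $x$ has exactly $k$ negative members, there is a $y$ with $x\to y$ that has at most $A_{vw}(k)$ negative members. To see this, take a minimizing pattern, or any pattern if $k=0$. The gap $(x_{(k)},x_{(k+1)})$ contains zero, where $x_{(0)}=-\infty$ and $x_{(n_v+1)}=\infty$. So all the $y$'s that the pattern puts above $x_{(k)}$ can be chosen positive.

Fix a base vertex. Let $k_w$ be the least number of negative members of a sample at $w$ that can be reached by a chain from an all-negative sample at the base. Then $A_{vw}(k_v)\ge k_w$ on every arc. If all $k_w\ge1$, this says that (i) holds with $\sigma=1$. Otherwise strong connectivity gives $k_w=0$ for all $w$. Some closed walk $\omega_1$ then carries an all-negative sample $x$ to an all-positive sample $y$.

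By reflection, either (i) holds with $\sigma=-1$, or some closed walk $\omega_2$ carries an all-positive sample to an all-negative one. Along any arc an all-negative sample can be followed by another. Thus $\omega_2\omega'$ also carries an all-positive $y'$ to an all-negative $x'$. There is an increasing bijection of the line that takes the sets $x',y'$ to $x,y$, and it preserves patterns. Applying it to the second chain closes the first, with $\omega=\omega_1\omega_2$. A small perturbation removes ties between nonadjacent samples. \eop

\pf{Proof of Theorem \ref{structure}}
(a) Apply Lemma \ref{sweep} to the complete directed graph on the $g$ labels, without loops, with the sets $\mathcal R_{ij}$. If (i) fails, there is a closed chain that uses at least three labels. Take a shortest such chain.

Some three consecutive samples $x\to y\to z$ have distinct labels, since otherwise the labels would alternate. Transitivity allows $y$ to be deleted. By minimality, $y$ is therefore the only sample with its label. Starting from $y\to z$ and applying transitivity around the chain, we get $y\to z'$ for each subsequent sample $z'$, because each application involves three distinct labels. Finally $y\to x$, which contradicts $x\to y$.

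(b) Sufficiency follows by using the intervals $[Y_{i(k_i^-)},Y_{i(k_i^+)}]$. For necessity take any four labels and call them $1,2,3,4$. For odd $i$ and even $j$, draw an arrow from sample $i$ to sample $j$ if $i\succ j$, and the opposite arrow otherwise. Assign to odd labels the left endpoints of their intervals, and to even labels the right endpoints. These numbers do not increase along arrows, and they decrease strictly from odd to even. Hence there is no closed chain of four samples with distinct labels.

It follows that three consecutive arrows through four distinct labels can be replaced by one arrow. In terms of label sequences this gives the reduction
\[
123412341234\ \Rightarrow\ 1412341234\ \Rightarrow\ 14341234\ \Rightarrow\ 143234\ \Rightarrow\ 1234 .
\]
So no closed chain makes an odd number of turns around the directed cycle $1,2,3,4$. This excludes (ii) of Lemma \ref{sweep} for that cycle, and (i) gives indices $k=(k_1,\dots,k_4)$ and a sign $\sigma$. In the same way the cycle $1,4,3,2$ gives $k'$ and $\sigma'$. Write $E_{ij}=\{\sigma(Y_{i(k_i)}-Y_{j(k_j)})>0\}$, and define $E'_{ij}$ from $k',\sigma'$. The eight implications are
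\begin{equation}\label{sandwich}
\begin{aligned}
E'_{ij}\subset\mathcal R_{ij}\subset E_{ij}&\quad\text{for }ij=12,\,34,\\
E_{ij}\subset\mathcal R_{ij}\subset E'_{ij}&\quad\text{for }ij=32,\,14 .
\end{aligned}
\end{equation}
Completely separated samples show that $\sigma=\sigma'$. By reflection take both to be $1$.

An inclusion $\{x_{(p)}>y_{(q)}\}\subset\{x_{(p')}>y_{(q')}\}$ forces $p\le p'$ and $q\ge q'$. This is seen from the pattern with $p-1$ $x$'s, then $q$ $y$'s, then the remaining $x$'s, then the remaining $y$'s. Hence \eqref{sandwich} gives $k=k'$, and $\mathcal R_{ij}=E_{ij}$ for all four pairs.

The same observations show that an event of this form determines its sign and indices. Varying the four labels, we find that the first index depends only on $i$, the second only on $j$, and that the sign is common to all pairs. Call the indices $k_i^-$ and $k_j^+$. If $k_i^->k_i^+$, data with
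\[
Y_{i(k_i^+)}<Y_{j(k_j^-)}<Y_{l(k_l^+)}<Y_{i(k_i^-)}
\]
give $j\succ i\succ l$ and $j\not\succ l$, which is impossible. \eop

\begin{lemma}\label{super}
Let $G,H,J$ be empirical cdf's.

(a) If $G-H\le s$ and $H-J\le t$, with $s,t>0$ and $s+t\le h$, then $e^{GJ}_{s+t}\ge e_s^{GH}+e_t^{HJ}$.

(b) If $M(G,H)$ and $M(H,J)$ are positive, then $M(G,J)\ge M(G,H)+M(H,J)$. Also $M(G,G)\le0$.
\end{lemma}

\pf{Proof}
(a) Put $p=e_s^{GH}(u)$ and $q=e_t^{HJ}(u)$. Since $d^{GH}\ge-s$, we have $|p|\le s$. Let $|v-u|\le h-s-t$. Then $d^{GH}(v)\ge p$. Also $|v+p-u|\le h-t$, so $d^{HJ}(v+p)\ge q$. Therefore
\[
G(y)\ge v\ \Longrightarrow\ H(y)\ge v+p\ \Longrightarrow\ J(y)\ge v+p+q .
\]
Thus $d^{GJ}(v)\ge p+q$. Since $p+q\le s+t$, the claim follows.

(b) Let $G(y)\ge\tau-h$ and $J(y-)<\tau+h$. If $H(y)\ge\tau+h$, this $y$ would make $M(H,J)$ negative. So $H(y-)<\tau+h$, and $H(y-)-G(y)\ge M(G,H)>0$. Then $H(y)\ge\tau-h$, so $J(y-)-H(y)\ge M(H,J)$. Add the two inequalities and use $H(y)\ge H(y-)$. For the last claim take $y=G^{-1}(\tau)$. \eop

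\pf{Proof of Theorem \ref{exact}}
(a) Let $s$, $t$ and $s^*$ be the values of $KM$ for $(G,H)$, $(H,J)$ and $(G,J)$. Lemma \ref{super}(b) gives $s^*\ge s+t$. If $s^*>h$, then $D(G,J)=\infty$. Otherwise the first two pairs fall in the middle case of \eqref{D}. So does the third, because $G-J\le s+t$. Since $e_s$ is nondecreasing in $s$, Lemma \ref{super}(a) gives superadditivity.

The statistic depends only on the pattern, and it is $+\infty$ when the first sample lies wholly above the second. As $D(G,G)=-\infty$, opposite declarations cannot both occur. Transitivity follows from $\nu_{ik}\le\nu_{ij}+\nu_{jk}$.

For $m>0$, the inequality $M\ge m$ says that $H(y-)\ge\min\{G(y)+m,\tau+h\}$ whenever $G(y)\ge\tau-h$. This is preserved when $G$ is lowered. Lowering $G$ also cannot lower $d^{GH}$ or raise $\sup(G-H)$. This proves monotonicity.

(b) Write $Y_{ir}=F_i^{-1}(U_{ir})$ with independent uniform $U_{ir}$. If $F_i\ge F_j$, replacing sample $i$ by the values $F_j^{-1}(U_{ir})$ cannot lower $T_{ij}$. Since $F_j^{-1}$ is strictly increasing, $T_{ij}(Y)\le T_{ij}(U)$. This holds for all such pairs at once, with equality if the cdf's coincide.

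(c) The set defining $L_{ij}$ is a nonempty lower half-line that is bounded above. If $\max T_{ij}(\varepsilon)\le c$, none of these sets contains the corresponding $\mu_i-\mu_j$. This proves coverage.

For $\delta<L_{ij}$ and $\delta'<L_{jk}$, apply (a) to the samples $Y_i-\delta-\delta'$, $Y_j-\delta'$ and $Y_k$. If $k\ne i$, this gives $L_{ik}\ge\delta+\delta'$. If $k=i$, monotonicity and $D(G,G)=-\infty$ give $\delta+\delta'<0$. Finally, for fixed $k$ the vector $(L_{1k},\dots,L_{gk})$ satisfies all the bounds and attains those with second index $k$. \eop

\begin{lemma}\label{approx}
Let $A$ and $B$ be continuous on $[0,1]$ and zero at the endpoints, and put $X=B-A$. Suppose that empirical cdf's $G_N,H_N$ satisfy $\sqrt N(G_N-F)\to A\circ F$ and $\sqrt N(H_N-F)\to B\circ F$ uniformly.

(a) $\sqrt N d^{G_NH_N}\to X$ uniformly on $[0,1]$. The same is true of $\sqrt N e_s^{G_NH_N}$ if $s\le h\to0$ and $\sqrt Ns\to\infty$.

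(b) Under \eqref{tuning}, $D(G_N,H_N)=-\infty$ for large $N$ if $X(\tau)<0$, and $\sqrt ND(G_N,H_N)\to\int X\,d\phi$ if $X(\tau)>0$.
\end{lemma}

\pf{Proof}
The limits are continuous, so the jumps of $G_N$ and $H_N$ are uniformly $o(N^{-1/2})$. At $y=G_N^{-1}(u)$ we thus have $G_N(y)=u+o(N^{-1/2})$ and $F(y)=u+o(1)$, uniformly in $u\in(0,1]$. This gives the limit of $d$. The infimum in $e_s$ can be restricted to $[0,1]$, since $d(v)\ge d(0)=0$ for $v<0$ and $d(v)=\infty$ for $v>1$. Uniform continuity of $X$ completes (a).

For large $N$ the set defining $M$ contains $G_N^{-1}(\tau)$, because $h\sqrt N\to\infty$. On that set $F(y)\to\tau$ uniformly. Hence $\sqrt NM\to X(\tau)$, which settles the case $X(\tau)<0$. If $X(\tau)>0$, then $s=KM$ satisfies $\sqrt Ns\to\infty$, and eventually $\sup|G_N-H_N|\le s\le h$. Now apply (a). \eop

We apply Lemma \ref{approx} to random samples through Donsker's theorem and the almost sure representation of weak convergence. When $\mu_i=\mu_j$, it shows after integration by parts that
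\begin{equation}\label{equiv}
P\big(\{T_{ij}>c\}\,\triangle\,\{Z_N(\phi)>c,\ Z_N(w_\tau)>0\}\big)\to0 .
\end{equation}

\begin{lemma}\label{order}
Let $\mu_i=\mu_j$, and let $E_N$ be $\{Y_{i(k)}>Y_{j(l)}\}$ or its complement, where $k$ and $l$ depend on $N$. Every subsequence has a further subsequence along which
\[
(Z_N(\psi),\one_{E_N})\xrightarrow{D}(Z,\one\{V'>b\}).
\]
Here $b\in[-\infty,\infty]$, and $(Z,V')$ is standard bivariate normal with correlation $\gamma\in[-\rho,\rho]$.
\end{lemma}

\pf{Proof}
It suffices to treat the first form of $E_N$. Put $m=k+l-1$. The event says that at least $l$ of the $m$ smallest pooled observations belong to sample $j$. Let $\hat U_i,\hat U_j$ be the empirical cdf's of the $U$'s, and let $\xi_N$ be their $m$-th pooled order statistic. Then $E_N=\{(\hat U_j-\hat U_i)(\xi_N)\ge b_N\nu_{ij}\}$ for constants $b_N$. Pass to a subsequence on which $b_N$ and $P(E_N)$ converge, the former possibly to $\pm\infty$, and $m/(n_i+n_j)\to u$. Then $\xi_N\to u$ in probability.

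If $0<u<1$, asymptotic equicontinuity gives
\[
(\hat U_j-\hat U_i)(\xi_N)/\nu_{ij}=\sqrt{u(1-u)}\,Z_N(w_u)+o_p(1),
\]
and the claim holds with $\gamma=\langle\psi,w_u\rangle$.

Suppose $u=0$, and fix $\eta>0$. With probability tending to one, $E_N$ agrees with an event determined by the variables $\min(U,\eta)$. Replace every $U\le\eta$ by a new uniform variable on $(\eta,1)$. The modified samples are independent of the variables $\min(U,\eta)$. The change in $Z_N(\psi)$ has mean zero and variance at most $2\int_0^\eta\psi^2+2\eta/(1-\eta)$. Letting $\eta\to0$ proves asymptotic independence, so the claim holds with $\gamma=0$. The case $u=1$ is symmetric. \eop

\pf{Proof of Theorem \ref{envelope}}
\emph{Upper bounds.} Only the difference of the locations matters, so we may take $\mu_i=\theta/(n_i\nu_{ij}\sqrt I)$ and $\mu_j=-\theta/(n_j\nu_{ij}\sqrt I)$. These alternatives are contiguous to $\mu_i=\mu_j=0$. Their likelihood ratios $\Lambda_N$ are uniformly integrable and satisfy $\log\Lambda_N=\theta Z_N(\psi)-\theta^2/2+o_p(1)$ under the null hypothesis \cite[Chapter VI]{hs}. Put $\Lambda=\exp(\theta Z-\theta^2/2)$. If $\{i\succ j\}\subset E_N$, then for every $\ell>0$,
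\begin{equation}\label{NP}
P_\theta(i\succ j)\le \ell a+E_0[(\Lambda_N-\ell)_+\one_{E_N}]+o(1).
\end{equation}
Taking $E_N$ to be the whole space and $\ell=\exp(\theta z_a-\theta^2/2)$ gives $\pi_A$.

For a transitive procedure, Theorem \ref{structure}(a) places $\{i\succ j\}$ and $\{j\succ i\}$ inside complementary events of the type in Lemma \ref{order}. One of these has null probability at most $1/2$. Start with a subsequence attaining $\limsup\Pi_N(\theta)$. Refining it and exchanging $i$ and $j$ if necessary, we can use \eqref{NP} and Lemma \ref{order} with $b\ge0$. The resulting bound is at most
\[
\ell a+\int_\ell^\infty P(\Lambda>y,\ V'>0)\,dy .
\]
Bivariate normal orthant probabilities increase with the correlation, so $V'$ may be replaced by $V$. With $\ell=\exp(\theta c_a-\theta^2/2)$ the bound becomes $E[\Lambda\one\{Z>c_a,V>0\}]=\pi_T(\theta)$.

For a displayable procedure, $\{i\succ j\}$ is itself an event $E_N$, by Theorem \ref{structure}(b). The level forces $b\ge z_a$. Every subsequential limit of the power is then of the form $\Phi(\gamma\theta-b)\le\pi_D(\theta)$.

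\emph{Comparison of the bounds.} Let $\rho<1$. The regions $\{V>z_a\}$, $\{Z>c_a,V>0\}$ and $\{Z>z_a\}$ have size $a$ and differ with positive probability. By the Neyman--Pearson lemma, the last is the unique most powerful region, and the second is the unique most powerful region inside $\{V>0\}$. This gives the strict inequalities. Since $c_a\le z_a$,
\[
\pi_A-\pi_T\le P(Z+\theta>z_a,\ V+\rho\theta\le0)\le P(\rho Z-V>\rho z_a),
\]
which is \eqref{gap}.

\emph{Attainment of $\pi_T$.} Let $\tau$ be a maximizer in \eqref{rho}. For $\phi=\phi_1-\phi_2$, with $\phi_1,\phi_2$ bounded and nondecreasing, put
\[
Q_s(G,H)=\int e_s^{GH}d\phi_1+\int e_s^{HG}d\phi_2 .
\]
If $\phi_2$ is not constant, use $Q_s$ in the middle case of \eqref{D} and require there that $\sup|G-H|\le s$. Lemma \ref{super}(a), applied to $(G,H,J)$ and to $(J,H,G)$, shows that superadditivity and transitivity persist. Lemma \ref{approx}, applied in both orders, shows that \eqref{equiv} persists.

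Choose such functions $\phi^{(m)}\to\psi$ in $L^2$, and take $c=c_a$. If $f$ is log-concave, truncations of $\psi$ suffice and $\phi_2=0$. We have $E_0\{Z_N(\phi^{(m)})-Z_N(\psi)\}^2\le\|\phi^{(m)}-\psi\|^2$. Hence, if $m=m(N)\to\infty$ slowly enough, each decision agrees with $\{Z_N(\psi)>c_a,Z_N(w_\tau)>0\}$ with null probability tending to one. The level is $a$. By contiguity and Le Cam's third lemma, the limiting power is $\pi_T(\theta)$ for every $\theta$.

\emph{Attainment of $\pi_A$.} Let $h\to0$ and $s=h/(2g)$, with $\sqrt Ns\to\infty$. Declare $i\succ j$ if either
\begin{itemize}
\item[(1)] $\sup|\hat G_i-\hat G_j|\le s$ and $Q_s(\hat G_i,\hat G_j)>z_a\nu_{ij}$, or
\item[(2)] $\hat G_i(y)<1/2-h$ and $\hat G_j(y)\ge1/2$ for some $y$.
\end{itemize}
Take $N$ so large that $2/\min n_i\le h<1/2$. Suppose there is a cycle of length $m$, where $2\le m\le g$.

If all its links are of type (1), Lemma \ref{super}(a) gives $Q_{ms}(\hat G_i,\hat G_i)>0$ for a group $i$ on the cycle. But every window of half-width $h-ms\ge h/2$ centered in $(0,1)$ contains a point $k/n_i\in[0,1]$, where $d^{\hat G_i\hat G_i}=0$. So $Q_{ms}(\hat G_i,\hat G_i)\le0$, a contradiction.

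Otherwise choose a witness $y$ for each link of type (2). Given one such link, let the next one around the cycle start at group $i'$ and have witness $y'$. The intervening links give $\hat G_{i'}(y)\ge1/2-gs>\hat G_{i'}(y')$, so $y'<y$. This cannot hold all the way around the cycle.

The procedure is therefore acyclic. Under the null hypothesis (2) has vanishing probability, and Lemma \ref{approx}(a) makes (1) asymptotically equivalent to $Z_N(\phi)>z_a$. The preceding approximation of $\psi$ now gives $\pi_A$.

\emph{Attainment of $\pi_D$.} In Theorem \ref{structure}(b) take $k^\pm=n\tau\pm z_a\sqrt{n\tau(1-\tau)/2}+O(1)$. The expansion $U_{i(k^\pm)}=k^\pm/n-\{\hat U_i(\tau)-\tau\}+o_p(n^{-1/2})$ shows that the decision is asymptotically equivalent to $Z_N(w_\tau)>z_a$. Its limiting power is $\pi_D$. \eop

\pf{Proof of Theorem \ref{many}}
Use the function $A$ from the proof of Lemma \ref{sweep}, for one vertex with a loop. If $A(k)\ge k$ for some $k\ge1$, the probability in question is zero for that $k$ and $\sigma=1$. Otherwise the sequence $k_0=n$, $k_{t+1}=A(k_t)$ decreases strictly and reaches zero after $m_+$ steps. The reflected argument likewise gives either an exact veto or a number $m_-$. The construction in Lemma \ref{sweep} then produces a cycle of length $m_++m_-$, so $m_++m_->g$. By reflection assume $m_+>g/2$.

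Let $C_k$ be the number of observations of sample 2 below $Y_{1(k)}$. If $1\succ2$ and $Y_{1(k_t)}<Y_{2(k_t)}$, then $k_{t+1}\le C_{k_t}<k_t$. Put $m=k+l$. The bounds $\binom pq\le2^p/\sqrt{p+1}$ and $\binom{2n}n\ge4^n/(2\sqrt n)$ give
\[
P(C_k=l)=\binom{m-1}{l}\binom{2n-m}{n-l}\Big/\binom{2n}{n}\le\frac{\sqrt n}{\sqrt{m(2n+1-m)}} .
\]
The numbers $k_t+l$ with $k_{t+1}\le l<k_t$ are all different. By convexity,
\[
\sum_{t<m_+}P(k_{t+1}\le C_{k_t}<k_t)\le\sqrt n\int_0^{2n+1}\frac{dx}{\sqrt{x(2n+1-x)}}=\pi\sqrt n .
\]
Some term is at most $2\pi\sqrt n/g$, as claimed.

If $g/\sqrt n\to\infty$, contiguity shows that \eqref{NP} holds with $E_N=\{\sigma(Y_{1(k)}-Y_{2(k)})>0\}$, which has null probability $1/2$. The bound $\pi_T$ follows as before. It is attained because our transitive rule is transitive for any number of groups. If $g/\sqrt n\to0$, use the acyclic procedure above with $h=(g/\sqrt n)^{1/2}$. In both constructions $N$ is replaced by $2n$. \eop

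\pf{Proof of Theorem \ref{robust}}
Write $p(G,H)$ for the probability that a sample from $G$ beats an independent sample from $H$. As for \eqref{rho}, the maximum $\gamma=\max_u|\langle\phi,w_u\rangle|$ exists, and $\gamma<1$ by assumption. Choose a bounded $\tilde\phi$ with integral zero and $\|\tilde\phi-\phi\|\le(1-\gamma^2)/2$. Put $q_u=\tilde\phi-\langle\tilde\phi,w_u\rangle w_u$. This is $\tilde\phi$ centered separately on $(0,u]$ and $(u,1)$. Hence
\[
|q_u|\le2\sup|\tilde\phi|,\qquad \int_0^uq_u=\int_0^1q_u=0,\qquad \langle\phi,q_u\rangle\ge(1-\gamma^2)/2 .
\]
For a constant $L$ and large $n$, let $\Gamma_u^\pm$ be the cdf on $[0,1]$ with density
\[
1+n^{-1/2}\big[Lq_u(v)\pm(\one\{v\le u\}-u)\big].
\]
Then $\Gamma_u^\pm(u)=u\pm u(1-u)/\sqrt n$.

Let sample 1 come from $\Gamma_u^\pm$ and sample 2 from the uniform law, and evaluate $Z_N(\phi)$ on these samples. Uniformly in $u$, it has variance at most $1+o(1)$ and mean at least $\{L(1-\gamma^2)/2-1\}/\sqrt2$. The likelihood ratios against two uniform samples have uniformly bounded second moments, so the assumed agreement of events persists uniformly. Given $0<\delta<1/8$, Chebyshev's inequality and rank invariance let us fix $L$ so that, for all large $n$,
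\begin{equation}\label{link}
p(\Gamma_u^\pm\circ G,G)\ge1-\delta\quad\text{for all $u$ and all continuous $G$.}
\end{equation}

Fix such an $n$, and suppose that the supremum in the theorem is at most $\epsilon=1/8-\delta$. Let $X_1,\dots,X_4$ be independent samples such that $X_1\succ X_2$ and $X_3\succ X_4$ each have probability at least $1-\delta$. Independence and two uses of approximate transitivity give
\[
P(X_2\succ X_3)\,P(X_1\not\succ X_4)=P(X_2\succ X_3,\ X_1\not\succ X_4)\le2\delta+2\epsilon=1/4 .
\]
Thus $P(X_2\succ X_3)>1/2$ implies $P(X_1\succ X_4)>1/2$. Working outward from the middle link, we obtain $p(G_m,G_0)>1/2$ whenever $m$ is odd and $p(G_{t+1},G_t)\ge1-\delta$ for $0\le t<m$.

Let $G_0$ be uniform and $\eta=1/(4n)$. Put $u_t=G_t(\eta)$ and $G_{t+1}=\Gamma^+_{u_t}\circ G_t$. Then $u_t\uparrow1$, so $u_m\ge1-\eta$ for some odd $m$. A sample from $G_m$ lies wholly below a sample from $G_0$ with probability at least $1-2n\eta=1/2$. By \eqref{link} and the last paragraph, it beats that sample with probability greater than $1/2$. So the rule declares $1\succ2$ when sample 1 lies wholly below sample 2.

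The same argument with $\Gamma^-$ and the point $1-\eta$ shows that the rule declares $1\succ2$ when sample 1 lies wholly above sample 2. This contradicts $\mathcal R_{12}\cap\mathcal R_{21}=\emptyset$. Letting $\delta\to0$ proves the first statement.

For the second, put $\ell=\exp(\theta z_a-\theta^2/2)$. Attainment of $\pi_A(\theta)$ at level $a$ gives
\[
E_0\big[(\Lambda_N-\ell)(\one\{\Lambda_N>\ell\}-\one\{1\succ2\})\big]\to0 .
\]
The integrand is nonnegative and $\Lambda_N$ has a continuous limit law. Hence the hypothesis of the first statement holds with $\phi=\psi$ and $c=z_a$. \eop

\pf{Proof of Theorem \ref{ancova}}
Let $b_1,\dots,b_g$ be orthonormal vectors. Then $\tilde\nu_{ij}$ is the Euclidean distance between $(b_i/\sqrt{n_i},S^{-1/2}\bar x_i)$ and $(b_j/\sqrt{n_j},S^{-1/2}\bar x_j)$. Transitivity follows from Theorem \ref{exact}(a).

By equivariance, the aligned observations are $\mu_i$ plus residuals that do not depend on $\mu$ or $\beta$. We use two standard expansions, valid under the stated conditions. The first \cite[Chapter 3]{hm} is
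\[
\hat\beta-\beta=\Big(\int f^2\Big)^{-1}S^{-1}\sum_{i,r}(x_{ir}-\bar x_i)(U_{ir}-1/2)+o_p(N^{-1/2}).
\]
The second \cite[Chapter 2]{koul} is that, for $\mu_i=O(N^{-1/2})$ and uniformly in $y$,
\[
\hat G_i(y)=\hat U_i(F(y))+f(y)\{\bar x_i^\top(\hat\beta-\beta)-\mu_i\}+o_p(N^{-1/2}).
\]
Finite information makes $f$ uniformly continuous, and makes $f\circ F^{-1}$ continuous on $[0,1]$ and zero at the endpoints. The weights in the first expansion sum to zero within groups. Therefore $\sqrt N(\hat\beta-\beta)$ and the uniform empirical processes have independent Gaussian limits.

Suppose that $\sqrt N(\mu_i-\mu_j)\to\delta\in\mathbb R$, and take $\mu_j=0$. Let $\nu$ and $\tilde\nu$ be the limits of $\sqrt N\nu_{ij}$ and $\sqrt N\tilde\nu_{ij}$. Lemma \ref{approx} applies with
\[
X(u)=\nu B(u)+\Delta f(F^{-1}(u)).
\]
Here $B$ is a Brownian bridge, and $\Delta$ is an independent normal variable with mean $\delta$ and variance $(\tilde\nu^2-\nu^2)/\{12(\int f^2)^2\}$. Thus $W_{ij}$ converges to $\sqrt{12}\int X/\tilde\nu$, which is normal with variance one. Jointly, $T_{ij}$ has the same limit if $X(1/2)>0$ and the limit $-\infty$ if $X(1/2)<0$. For $\mu=0$ the expansions also give the joint limit used to define $c$.

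It follows that $P(T_{ij}>c\ge W_{ij})\to0$, and that the limit of $P(W_{ij}>c\ge T_{ij})$ is at most
\[
P\Big(\sqrt{12}\,\Big\{\int_0^1X(u)\,du-\kappa X(1/2)\Big\}>c\tilde\nu\Big).
\]
The definition of $\kappa$ removes $\Delta$ from the braces. Since $\operatorname{var}\int B=1/12$, $\operatorname{cov}(\int B,B(1/2))=1/8$ and $\operatorname{var}B(1/2)=1/4$, the variable on the left is centered normal with variance $\nu^2(1-3\kappa+3\kappa^2)$. As $\tilde\nu\ge\nu$ and $c>0$, this gives the bound in \eqref{loss}.

Both limiting rejection probabilities tend to one as $\delta\to\infty$ and to zero as $\delta\to-\infty$. By monotonicity, both probabilities of disagreement therefore vanish when $\sqrt N(\mu_i-\mu_j)\to\pm\infty$. Every sequence of parameters has a subsequence of one of these types, which proves uniformity.

Finally, by monotonicity, a declaration $i\succ j$ with $\mu_i\le\mu_j$ implies that $\max T_{ij}>c$ for the same errors with $\mu=0$. That event has probability at most $P_{\mu=0}(\max W_{ij}>c)+o(1)$, which tends to $\alpha$. \eop

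\end{document}
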